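# Learning from Online Label Shift without Labels: A Minimax Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for online label shift correct a classifier for moving class priors. They assume that the classes were learned from labeled offline data and never change afterwards. We show that the shift can itself replace the labeled data, and we determine to what extent. The learner sees $m$ unlabeled examples and knows only that their hidden label sequence lies in a set $A$, which may be arbitrary. We introduce an *expansion* $\Lambda_A(j)$ that measures how hard it is to remain in $A$ when $2j$ labels are shuffled. For realizable classes of dimension $d$, error of order $j/m$ is attainable if and only if $\Lambda_A(j)$ exceeds $d$, up to logarithmic factors. For two overlapping classes, a noise-robust expansion characterizes excess error of order $\sqrt{j/m}$. We then allow the class-conditional distributions to drift. Under persistent label shift, realizable classes can be tracked with no online labels at the fully supervised minimax dynamic regret. For overlapping classes, we remove the dimension from the cost of having finitely many labels. The results concern statistical rather than computational complexity.

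## 1 Introduction

A deployed classifier often faces a changing stream and receives no labels. In wildlife monitoring, the frequencies of species vary with the hour and the season, while their recorded appearance changes slowly as habitats and sensors age. *Online label shift* models the first effect: the class priors move and the class-conditional distributions stay fixed [1, 2]. Bai et al. [1] obtained dynamic regret $O(V_T^{1/3}T^{2/3})$, where $V_T$ is the variation of the priors. Baby et al. [3] removed the convexity requirement and proved a lower bound of this order.

These guarantees take all knowledge of the classes from the offline stage. Estimating the class-conditional risks from $N_0$ labels costs order $\sqrt{d/N_0}$ in every round, however long the stream runs. If the classes drift, that knowledge eventually becomes useless. Bai et al. accordingly name general distribution change, and learning with a few labels, as future directions.

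The stream contains another source of information, because examples of one class become frequent and rare together. This is known to identify the classes when domain indices are observed [5] or when the labels form a stationary process [6]. Rates are known in particular models [7, 8, 13]. We ask the general question: *given an arbitrary pattern of label shift, how accurately can the classes be learned from the stream alone?* Our results are as follows.

- **A characterization for every pattern.** A single spectral quantity determines the minimax error (Theorems 1 and 2). No stochastic model of the labels and no geometry of the features is assumed. Theorem 3 extends the characterization to two overlapping classes.
- **An exchange rate.** If a given compressor saves $I$ nats on the hidden labels, error $\widetilde O(d/I)$ is attainable, as with $I$ labeled examples (Corollary 1). Compressibility does not determine the error, however. Some patterns save only $\widetilde O(d)$ nats and are worth as much as all $m$ labels.
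- **Adaptation to general drift.** Let $W_T$ be the total drift of the class-conditional distributions. Under persistent shift and gradual drift, realizable classes can be tracked without labels at regret $\widetilde O(\sqrt{dW_TT})$, which is optimal even with full supervision (Theorem 4). For overlapping classes and priors that move in all directions, the cost $T\sqrt{d/N_0}$ falls to $\widetilde O(T/\sqrt{N_0}+\sqrt{dT})$ (Theorem 5).

**Technical Contribution.** First, a wrong labeling may fit the pattern as well as the true one. We construct a score, defined by a linear fixed-point equation, under which every sequence in the pattern beats its own random corruptions. Second, the natural hard prior makes the informative rounds depend on the hidden labels, which our model forbids. A sequential coupling removes this dependence at a logarithmic cost. Third, for overlapping classes, bounded-difference concentration is too weak when the pattern is faint. We use reverse hypercontractivity instead.

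## 2 Problem Formulation

Let $\mathcal H$ be a class of maps from $\mathcal X$ to $[K]$, with Natarajan dimension $d\ge1$. For $K=2$ this is the VC dimension. Logarithms are natural, $c$ and $C$ denote absolute constants, and $\widetilde O$ hides logarithmic factors. We make the usual measurability assumptions.

**Problem Setup.** The environment fixes a label sequence $y$. In round $t$ the learner observes only $x_t\sim P_{t,y_t}$, drawn independently across rounds. In [1] the labels are drawn from priors $\mu_t$, and conditioning on them gives our model. For $m\ge K$ rounds, let $n_k$ be the number of labels equal to $k$, and write $h(x)=(h(x_1),\dots,h(x_m))$. A *pattern* is any nonempty set $A\subseteq[K]^m$.

**Assumption 1 (Label shift).** $P_{t,k}=P_k$ for all $t$ and $k$.

We drop this assumption in Section 3.4. The distributions $P_k$ are unknown. They are *realizable* if some $h^*\in\mathcal H$ has $P_k(h^*=k)=1$ for all $k$.

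**Performance Measure.** Without labels, classes can in general be learned only up to renaming. We therefore use

$$\operatorname{err}(h)=\min_{\tau}\sum_{k}\frac{n_k}{m}P_k(\tau\circ h\ne k),$$

where $\tau$ ranges over permutations of $[K]$. For online adaptation we use the dynamic regret

$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(R_t(f_t)-\inf_{h\in\mathcal H}R_t(h)\Big),\qquad R_t(h)=\sum_k\mu_t(k)P_{t,k}(h\ne k).$$

The two measures of non-stationarity are $V_T=\sum_t\|\mu_t-\mu_{t-1}\|_1$ and $W_T=\sum_t\Delta_t$, where $\Delta_t=\max_k\mathrm{TV}(P_{t,k},P_{t-1,k})$.

**Remark 1 (Naming the classes).** Once every class-wise error is below $1/4$, a majority vote on $O(\log(K/\delta))$ labeled examples per class finds the renaming with probability $1-\delta$.

## 3 Proposed Approach

### 3.1 Expansion Determines the Minimax Error

**Expansion of a Pattern.** Fix classes $k\ne l$ and an integer $j\ge1$. A *shuffle* picks $j$ rounds labeled $k$ and $j$ rounds labeled $l$ uniformly, and permutes these $2j$ labels uniformly. Sequences with $\min\{n_k,n_l\}<j$ are left unchanged. Let $\mathsf S_j^{kl}$ be the transition matrix of the shuffle, and let $\mathbf 1_A$ be the diagonal projection onto $A$. Using the spectral norm, define

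$$\Lambda_A^{kl}(j)=-\log\|\mathbf 1_A\mathsf S_j^{kl}\mathbf 1_A\|,\qquad \Lambda_A(j)=\min_{k\ne l}\Lambda_A^{kl}(j).$$

This is the exponential rate at which repeated shuffles leave $A$. A shuffle changes nothing with probability at least $4^{-j}$, so $\Lambda_A(j)\le j\log4$.

**Scoring the Hypotheses.** The learner is given a pool $\mathcal A$ of candidate patterns, which we take to include $[K]^m$. The *table* of two sequences $y,z$ is $N_{kc}=|\{t:y_t=k,\ z_t=c\}|$. Let $\mathsf T_N\psi(y)$ be the average of $\psi(z)$ over all $z$ having table $N$ with $y$, or zero if there is no such $z$.

We work in $L^2$ of the measure that spreads unit mass uniformly over the sequences with each count vector $(n_1,\dots,n_K)$. In this space $\mathsf T_N$ is a conditional expectation, so $\|\mathsf T_N\|\le1$. Put $\kappa=2|\mathcal A|(m+1)^{K^2}$ and define the score $\psi$ by

$$\psi=1+\frac1\kappa\sum_{A\in\mathcal A}\sum_N\frac{\mathbf 1_A\mathsf T_N\psi}{\|\mathbf 1_A\mathsf T_N\|},\tag{1}$$

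omitting zero operators. The operator on the right has nonnegative entries and norm at most $1/2$, so there is a unique solution, and $\psi\ge1$. Our algorithm LESS (LEarning from Shift Structure) returns

$$\hat h\in\operatorname*{arg\,max}_{h\in\mathcal H}\psi(h(x)).$$

For a confidence level $\delta$, let

$$D=\log\frac{8\kappa(m+1)^2(K^2m)^d}{\delta}=O\Big((d+K^2)\log(Km)+\log\frac{|\mathcal A|}\delta\Big).$$

**Theorem 1.** *Let $y\in A\in\mathcal A$, with $\Lambda_A(j)\ge8D$ and $\min_kn_k\ge(K-1)j$. For any realizable distributions, LESS ensures $\operatorname{err}(\hat h)\le CK^2j/m$ with probability at least $1-2\delta$.*

The algorithm needs neither $j$ nor the identity of $A$ within the pool. Its condition is also necessary.

**Theorem 2.** *Suppose every sequence in $A$ contains each class at least $j$ times. Suppose $\mathcal H$ realizes all labelings of some $2p+K$ points, where $p\ge C(\Lambda_A(j)+\log m)\log m$. Then for every learner there are $y\in A$ and realizable distributions such that $\operatorname{err}(\hat h)\ge j/(8m)$ with probability at least $1/2$.*

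The proofs are in Appendix B.

**Remark 2 (The characterization).** For $K=2$, Theorem 2 applies to every class of VC dimension $d\ge C\log^2m$. At constant confidence, error $O(j/m)$ is attainable when $\Lambda_A(j)\ge Cd\log m$. Error $\Omega(j/m)$ is unavoidable when $\Lambda_A(j)\le cd/\log m$. For any fixed $K$, the same holds for the worst class of dimension $d$.

### 3.2 Compressibility as Supervision

The *$(k,l)$-orbit* of $y$ consists of all rearrangements of its labels $k$ and $l$ among their positions. Small patterns always expand.

**Proposition 1.** *Let all sequences in $A$ have the same counts, and let $j\le\min\{n_k,n_l\}$. Let $e^{-I}$ be the largest fraction of a $(k,l)$-orbit contained in $A$. Then*

$$\frac{jI}{4(2+\log m)\min\{n_k,n_l\}}-3\log(m+1)\ \le\ \Lambda_A^{kl}(j)\ \le\ I.$$

A *compressor* is a positive distribution $Q$ on $[K]^m$. Its saving on $y$, beyond what the class counts explain, is

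$$I_Q(y)=\min_{k\ne l}\log\frac{Q(y)}{\text{average of }Q\text{ over the }(k,l)\text{-orbit of }y}.$$

Let $\mathcal A_Q$ contain $[K]^m$ and, for each count vector and each $I\in[m]$, the set of sequences with those counts and $I_Q\ge I$, if that set is nonempty.

**Corollary 1.** *Run LESS with $\mathcal A_Q$. For any $y$ with $I_Q(y)>0$ and any realizable distributions, with probability at least $1-2\delta$ there is a renaming $\tau$ such that*

$$\max_kP_k(\tau\circ\hat h\ne k)\le\frac{CKD\log m}{I_Q(y)}.$$

The compressor need not be a correct model of the labels. The proofs are in Appendix C.

### 3.3 Overlapping Classes

Now take two classes $\pm1$ with arbitrary distributions. The *advantage* of $h$ is $J(h)=P_+(h=1)-P_-(h=1)$, so its balanced error after the better renaming is $(1-|J(h)|)/2$. Let $J^*=\sup_{h\in\mathcal H}|J(h)|$.

Even the best hypothesis now outputs a noisy copy of $y$, so the pattern must survive noise. Write $\bar y$ for the mean of $y$. For $|\rho|\le1/2$, let $y^{(\rho)}$ consist of independent signs with means $\rho(y_t-\bar y)$. For $\sigma\in(0,1/2]$, call a pattern $B$ a *$(\sigma,\delta)$-cover* of $A$ if

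$$\Pr(y^{(\rho)}\in B)\ge1-\delta\quad\text{for all }y\in A\text{ and }\sigma\le|\rho|\le1/2.$$

The *robust expansion* $\Lambda_A^{\sigma,\delta}(j)$ is the largest value of $\Lambda_B(j)$ over such covers.

The algorithm takes an optimal cover and builds $\psi$ from the pool $\{B,\{\pm1\}^m\}$. For each distinct labeling $z=h(x)$, it draws independent signs $\tilde z_t$ with means $(z_t-\bar z)/2$. It returns a hypothesis maximizing $\psi(\tilde z)$.

**Theorem 3.** *Let $j\le m/4$, $\delta<1/3$ and $m\ge8\log(2/\delta)$.*

*(i) Suppose $\Lambda_A^{\sigma,\delta}(j)\ge8D$. For any $y\in A$ and any distributions with $J^*\ge5\sigma$, with probability at least $1-6(m+1)^3\delta$,*

$$J^*-|J(\hat h)|\le CJ^*\sqrt{j/m}+C\sqrt{D/\min\{n_+,n_-\}}.$$

*(ii) Conversely, suppose some learner ensures $J^*-|J(\hat h)|\le\frac\sigma4\sqrt{j/m}$ with probability $1-\delta$, for all $y\in A$ and all distributions with $J^*\ge\sigma/2$. Then*

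$$\Lambda_A^{\sigma,3\delta}(j)\ge\frac{cd}{\log m}-C\log\frac m\delta.$$

The proof is in Appendix D. The last term in (i) is the usual rate with all labels revealed. The two directions match up to logarithmic factors in $d$, a constant factor in $\sigma$, and a factor polynomial in $m$ in $\delta$.

### 3.4 Adapting to General Distribution Shift

**Tracking without Labels.** We now let the class-conditional distributions move. Fix a compressor $Q_m$ for each length $m$.

**Assumption 2 (Persistent shift).** There are $\iota\in(0,1]$ and $L$ such that every window of $m\ge L$ consecutive labels has $I_{Q_m}\ge\iota m$.

Put $\ell=\log(KT)$. Evaluate $D$ at length $T$, pool size $(T+1)^{K+1}$ and confidence $\delta/(3T^2)$. In round $t>L$, the learner takes three steps.

1. For each $L\le m<t$, it scores the hypotheses on the last $m$ observations using $\mathcal A_{Q_m}$. Let $\mathcal C_m$ contain those whose log-score is within $9\ell D$ of the maximum.
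2. It picks a member of the longest nonempty intersection $\mathcal C_L\cap\dots\cap\mathcal C_m$.
3. It renames this hypothesis to agree as much as possible with $f_{t-1}$ on the last $L$ observations, and calls the result $f_t$. The naming of $f_{L+1}$ is arbitrary.

Write $\Delta_{t,m}=\Delta_{t-m+1}+\dots+\Delta_t$.

**Theorem 4.** *Suppose Assumption 2 holds, every round is realizable, and $D/L+\Delta_{t,L}\le c\iota^2/(K\ell^3)$ for all $t>L$. With probability at least $1-\delta$, after one renaming common to all rounds,*

$$\max_kP_{t,k}(f_t\ne k)\le\frac{CK\ell^2}{\iota}\min_{L\le m<t}\Big(\frac Dm+\Delta_{t,m}\Big)\quad\text{for all }t>L.$$

*For fixed $K$ and $\iota$, this gives $\mathrm{Reg}_T=\widetilde O\big(\sqrt{dW_TT}+L(1+W_T)\big)$.*

The learner does not know $W_T$. Errors do not accumulate, even if the supports of the classes are replaced many times.

**Remark 3 (Optimality).** For two classes with priors bounded away from zero, $d\ge4$ and $W_T\le cdT/L^2$, regret $\Omega(\sqrt{dW_TT})$ is unavoidable even if every label is revealed. Without label shift, a learner that sees no labels can suffer regret $\Omega(T)$ already at $W_T=1/2$. Both claims are verified in Appendix E.1.

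**Overlapping Classes with Few Labels.** Finally, consider any $K$ and arbitrary distributions, with labels drawn independently from $\mu_t$. The learner has $N_0$ labeled examples from each $P_{1,k}$, independent of the stream. From the first $m$ rounds, with $m$ even, it computes

$$\mathbf m_h(\phi)=\frac2m\sum_{s\le m/2}\mathbf e_{h(x_{2s-1})}\,\phi(x_{2s})\in\mathbb R^K,$$

where $\mathbf e_c$ is a standard basis vector. Let $\mathbf M_h$ be the matrix with columns $\mathbf m_h(1\{h=c\})$. Choose $g$ maximizing the smallest singular value of $\mathbf M_g$, and call this value $\hat\sigma$.

The labels are used only to estimate the confusion matrix of $g$. Let $\hat{\mathbf C}_{ck}$ be the fraction of class-$k$ examples with $g=c$, and define

$$\hat R^k(h)=\big[\hat{\mathbf C}^\top\mathbf M_g^{-1}\mathbf m_g(1\{h\ne k\})\big]_k.$$

In each later round, the learner estimates the law of $g(x_t)$ by a vector $\hat\theta_t$, using the window rule in Appendix E.2. It chooses $\hat\mu_t$ in the simplex to minimize $\|\hat{\mathbf C}\mu-\hat\theta_t\|_2$, and plays a minimizer of $\sum_k\hat\mu_t(k)\hat R^k(h)$.

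**Theorem 5.** *With probability at least $1-\delta$, the regret over rounds $m+1,\dots,2m$ is*

$$\widetilde O\Big(\frac{K^{3/2}}{\hat\sigma^2}\Big(V_{2m}^{1/3}m^{2/3}+\sqrt{dm}+W_{2m}\,m+\frac m{\sqrt{N_0}}\Big)\Big).$$

The proof is in Appendix E.2. The quantity $\hat\sigma$ is observable. Up to sampling error and drift, it is at least $\sigma_{\min}(\mathbf C_h)^2\,\sigma_{\min}\big(\frac2m\sum_s\mu_{2s-1}\mu_{2s}^\top\big)$ for every $h$ with confusion matrix $\mathbf C_h$. Suppose $K$ is fixed and $\hat\sigma$ is bounded below for $m\ge L$. Summing over epochs gives two consequences.

- Under pure label shift, doubling $m$ gives regret $\widetilde O(L+V_T^{1/3}T^{2/3}+\sqrt{dT}+T/\sqrt{N_0})$. The linear term no longer involves $d$.
- For known $W_T\ge1$, use epochs of length $m\asymp(T\sqrt d/W_T)^{2/3}\ge L$, each with $\lceil m/d\rceil$ fresh labels per class. The regret is $\widetilde O((V_T+dW_T)^{1/3}T^{2/3})$. Its drift term is the fully supervised agnostic rate [10], obtained with about $T/d$ labels.

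## 4 Illustrations

**Fluctuating Priors.** Cut the rounds into $G$ segments. In each segment independently, let $Q$ draw a uniform count vector and then a uniform arrangement. For a pair $k,l$, let $M_g$ count these two labels in segment $g$, let $r_g$ be the share of $k$ among them, and let $r$ be the overall share. Given the positions of all other labels, $Q$ assigns $y$ the probability $\prod_g\big[(M_g+1)\binom{M_g}{r_gM_g}\big]^{-1}$. Entropy bounds on binomial coefficients and Pinsker's inequality give

$$I_Q(y)\ge\min_{k\ne l}2\sum_gM_g(r_g-r)^2-(G+1)\log(m+1).$$

Assumption 2 therefore holds when every pair's share keeps fluctuating by a constant amount across segments of length $C\log T$ or more, with class frequencies bounded below. No rank condition on the priors is needed.

For two classes, let the prior alternate between $1/2\pm a$ on an even number of equal segments of length at least $Ca^{-2}\log(m/\delta)$. Then $I_Q(y)=\Omega(a^2m)$ with probability $1-\delta$, and the error is $\widetilde O(d/(a^2m))$.

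**A Known Prefix.** Let $A$ contain the balanced binary sequences with a prescribed balanced prefix of length $2I\le m/4$. This pattern saves $\Theta(I)$ nats. For $j\le m/4$, a shuffle misses the prefix with probability at least $(1-4I/m)^{2j}$, so $\Lambda_A(j)\le16jI/m$. For $d\ge C\log^2m$, Theorem 2 gives error $\widetilde\Omega(\min\{1,d/I\})$. Hence Corollary 1 is tight.

**An Error-Correcting Code.** Let $j=\lceil12D\rceil\le m/2$. Greedy selection gives a set $A$ containing at least an $m^{-2j}$ fraction of the balanced sequences, with pairwise Hamming distances above $2j$. Then $\Lambda_A(j)=\log\binom{2j}j\ge8D$. This pattern saves only $\widetilde O(d)$ nats, yet Theorem 1 gives error $\widetilde O(d/m)$. Patterns with equal compressibility can thus have minimax errors that differ by a factor of nearly $m/d$.

## 5 Conclusion

We characterized the supervision contained in an arbitrary pattern of label shift, and used it to adapt to drifting classes with few or no labels. Three limitations remain. Computing the score takes exponential time. The characterization has logarithmic gaps. For more than two overlapping classes, we give only an upper bound.

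## References

[1] Y. Bai, Y.-J. Zhang, P. Zhao, M. Sugiyama, Z.-H. Zhou. Adapting to online label shift with provable guarantees. *NeurIPS*, 2022.

[2] R. Wu, C. Guo, Y. Su, K. Weinberger. Online adaptation to label distribution shift. *NeurIPS*, 2021.

[3] D. Baby, S. Garg, T. Yen, S. Balakrishnan, Z. Lipton, Y.-X. Wang. Online label shift: Optimal dynamic regret meets practical algorithms. *NeurIPS*, 2023.

[4] Y.-J. Zhang, Z.-Y. Zhang, P. Zhao, M. Sugiyama. Adapting to continuous covariate shift via online density ratio estimation. *NeurIPS*, 2023.

[5] M. Roberts, P. Mani, S. Garg, Z. Lipton. Unsupervised learning under latent label shift. *NeurIPS*, 2022.

[6] D. Ryabko. Time-series information and unsupervised learning of representations. *IEEE Trans. Inf. Theory*, 2020.

[7] K. Abraham, E. Gassiat, Z. Naulet. Frontiers to the learning of nonparametric hidden Markov models. arXiv:2306.16293.

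[8] S. Goldwasser, D. Gruber, A. Kalai, O. Paradise. A theory of unsupervised translation motivated by understanding animal communication. *NeurIPS*, 2023.

[9] D. Helmbold, P. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 1994.

[10] R. Barve, P. Long. On the complexity of learning from drifting distributions. *Inf. Comput.*, 1997.

[11] A. Menon, B. van Rooyen, C. S. Ong, R. Williamson. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.

[12] C. Shannon. Communication theory of secrecy systems. *Bell Syst. Tech. J.*, 1949.

[13] J. Sanders, A. Proutière, S.-Y. Yun. Clustering in block Markov chains. *Ann. Statist.*, 2020.

[14] Z. Yang, J. Barkoczi, R. Schlüter, H. Ney. Sequence-level unsupervised training in speech recognition: A theoretical study. arXiv:2603.02285.

[15] L. Katz. A new status index derived from sociometric analysis. *Psychometrika*, 1953.

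[16] M. Donsker, S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *PNAS*, 1975.

[17] K. Marton. A measure concentration inequality for contracting Markov chains. *GAFA*, 1996.

[18] P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.

[19] E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *GAFA*, 2013.

[20] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

[21] Z. Lipton, Y.-X. Wang, A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

[22] D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.

[23] A. Goldenshluger, A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 1997.

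[24] A. Mazzetto, E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.

[25] B. Natarajan. On learning sets and functions. *Machine Learning*, 1989.

[26] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[27] A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.

## A Related Work and Discussion

**Online Distribution Shift.** The unsupervised methods in [1–4] reweight an offline model or sample and require one conditional distribution to stay fixed. The classical theory of general drift [9, 10, 24] uses a label in every round.

**Learning from Label Structure.** The idea that redundancy reveals an unknown decoding goes back to Shannon's unicity distance [12]. The work closest to ours is that of Ryabko [6], who learns representations of stationary sequences by maximizing the gap between marginal entropy and entropy rate. Roberts et al. [5] prove identifiability under label shift from observed domains, with rank and anchor conditions. Sharp results exist for two-state hidden Markov models [7] and block Markov chains [13]. Goldwasser et al. [8] give Occam-type bounds for random language models, and Yang et al. [14] bound the classification error under a rank condition. To our knowledge, no earlier result characterizes the finite-sample error for arbitrary sets of label sequences.

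**Borrowed Ideas.** Equation (1) has the form of Katz's index [15]. The prior in Lemma 4 comes from the Donsker–Varadhan formula [16], and its coupling follows Marton's sequential method [17]. Section 3.3 uses the invariance of balanced-error rankings under label corruption [11]. Theorem 5 combines two-view moments [22, 27] with confusion-matrix correction [21]. Lemma 6 is the intersection rule of [23]; see [24] for window selection under drift.

## B Omitted Proofs for Section 3.1

The standard facts F1–F6 are stated in Appendix F.

### B.1 Proof of Theorem 1

Keeping one term of (1) gives

$$\mathsf T_N\psi(y)\le\kappa\|\mathbf 1_A\mathsf T_N\|\,\psi(y)\qquad\text{for }y\in A\in\mathcal A.\tag{2}$$

Define the *overlap* of two classes in a table by $o_{kl}(N)=\sum_c\min\{N_{kc},N_{lc}\}$.

**Lemma 1.** *If $o_{kl}(N)\ge j\ge1$, then $\|\mathbf 1_A\mathsf T_N\|\le e^{D-\Lambda_A^{kl}(j)/2}$.*

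*Proof.* Let $Y$ be uniform among the sequences whose counts are the row sums of $N$. Obtain a word $U$ by masking $j$ random labels $k$ and $j$ random labels $l$. Given $U$, the sequence $Y$ is uniform over its $\binom{2j}j$ completions. With $\mathsf E\phi(y)=\mathbb E[\phi(U)\mid Y=y]$, we therefore have $\mathsf S_j^{kl}=\mathsf E\mathsf E^*$ on these sequences. In particular the shuffle matrix is positive semidefinite, and $\|\mathbf 1_A\mathsf E\|^2\le e^{-\Lambda_A^{kl}(j)}$.

Choose integers $0\le v_c\le\min\{N_{kc},N_{lc}\}$ with sum $j$. Generate $Z$ from $U$ by arranging uniformly, for all symbols $c$:

- $2v_c$ copies of $c$ on the masked rounds;
- $N_{kc}-v_c$ and $N_{lc}-v_c$ copies on the unmasked rounds of classes $k$ and $l$;
- $N_{ic}$ copies on the rounds of each other class $i$.

By symmetry, $Z$ is uniform among the sequences with its counts. Hence the kernel $\mathsf T'$ from $U$ to $Z$ has norm at most one.

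Given $Y$, the table of $(Y,Z)$ equals $N$ with probability $\prod_c\binom{2v_c}{v_c}/\binom{2j}j\ge(m+1)^{-K}$. On that event, $Z$ is uniform among the sequences with this table. So $\mathsf T_N\le(m+1)^K\mathsf E\mathsf T'$ entrywise. Entrywise domination of nonnegative matrices implies domination in norm, and $(m+1)^K\le e^D$. ∎

**Lemma 2.** *Let $y\in A\in\mathcal A$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies $\psi(h(x))\le e^D\|\mathbf 1_A\mathsf T_N\|\psi(y)$, where $N$ is the table of $(y,h(x))$.*

*Proof.* Permuting the observations uniformly within each class preserves their law. Condition on the observations before this permutation. They admit at most $(K^2m)^d$ labelings by F1. After the permutation, each labeling is uniform among the sequences with its table. By (2) and Markov's inequality, it violates the claim with probability at most $\kappa e^{-D}$. A union bound finishes the proof. ∎

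**Lemma 3.** *Suppose $\sum_{l\ne k}o_{kl}(N)<n_k$ for all $k$. Then some renaming leaves at most $\sum_{l\ne k}o_{kl}(N)$ errors in each class $k$.*

*Proof.* Let $\tau(c)$ maximize $N_{kc}$ over $k$. Then

$$\sum_{c:\tau(c)\ne k}N_{kc}=\sum_{l\ne k}\sum_{c:\tau(c)=l}\min\{N_{kc},N_{lc}\}\le\sum_{l\ne k}o_{kl}(N)<n_k.$$

So every $k$ is a value of $\tau$, and $\tau$ is a permutation. ∎

*Proof of Theorem 1.* Since $h^*(x)=y$, we have $\psi(\hat h(x))\ge\psi(y)$. By Lemma 2, the table of $\hat h$ satisfies $\|\mathbf 1_A\mathsf T_N\|\ge e^{-D}$. If some overlap were at least $j$, Lemma 1 would bound this norm by $e^{-3D}$. So all overlaps are below $j$, and Lemma 3 leaves fewer than $Kj$ errors per class.

By F1, with probability $1-\delta$ the error on each class $k$ is then at most $(2Kj+CD)/n_k$. Finally, $8D\le\Lambda_A(j)\le j\log4$ gives $j\ge4D$. Summing with weights $n_k/m$ proves the theorem. ∎

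### B.2 Proof of Theorem 2

**The hard experiment.** Identify two classes $k,l$ with $+1,-1$. Take anchors $a_1,\dots,a_K$, points $(i,b)\in[p]\times\{\pm1\}$, and a uniform secret $\xi\in\{\pm1\}^p$. Fix rates $e_\pm\in(0,1]$. A round with label $b\in\{\pm1\}$ is *hard* with probability $e_b/2$, and then shows $(i,b\xi_i)$ for a uniform $i$. Every other round shows the anchor of its class. For each $\xi$, these distributions are realizable.

We write $\mathbb I$, $\mathbb H$ and $\mathrm{kl}$ for mutual information, entropy and binary relative entropy.

**Lemma 4.** *Suppose all sequences in $A$ have $n_\pm\ge j$, and let $\Lambda=\Lambda_A^{kl}(j)$. There is a prior on $A$, supported on one count vector, under which the hard experiment satisfies*

$$\mathbb I(\xi;x)\le6\Lambda'\log(4m),\qquad\Lambda'=\Lambda+2\log(m+1)+\sum_{b=\pm}n_b\,\mathrm{kl}(j/n_b,e_b).$$

*Proof.* **The prior.** The shuffle matrix is block diagonal over the $(k,l)$-orbits. So $\mathbf 1_A\mathsf S_j^{kl}\mathbf 1_A$ has a nonnegative eigenvector $\phi$ with eigenvalue $e^{-\Lambda}$, supported on $A$ within one orbit, with $\sum_y\phi(y)^2=1$.

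Let $P(u\mid y)$ be the masking kernel from Lemma 1, and let $P'(y'\mid u)$ be uniform completion. Draw $(Y,U,Y')$ from

$$e^{\Lambda}\phi(y)P(u\mid y)P'(y'\mid u)\phi(y').$$

The marginal of $Y$ is $\phi^2$, which we take as the prior. The product $PP'$ is constant on compatible triples, so $Y$ and $Y'$ are independent and identically distributed given $U$. The relative entropy of this law from $\phi^2PP'$ is $\mathbb E\log[e^\Lambda\phi(Y')/\phi(Y)]=\Lambda$. By the chain rule,

$$\Lambda=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U\mid Y)\,\|\,P(\cdot\mid Y)\big)+\Big[\log\binom{2j}j-\mathbb H(Y\mid U)\Big],$$

and both terms are nonnegative.

From now on, $t$ ranges over the rounds labeled $\pm1$. Let $S$ be the masked set, $e_t=e_{Y_t}$, and $q_t=\Pr(t\in S\mid Y,S\cap[t-1])$. The kernel $P$ is independent masking at rates $e_t$, conditioned on $j$ masks per class. Hence F2 and the chain rule give

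$$\mathbb E\sum_t\mathrm{kl}(q_t,e_t)\le\Lambda',\qquad 2j\log2-\mathbb H(Y\mid U)\le\Lambda'.\tag{3}$$

**The coupling.** We build the hard set $S'$ with fresh coins.

- If $q_t\ge e_t/2$, include $t$ with probability $1\{t\in S\}\,e_t/(2q_t)$.
- If $q_t<e_t/2$, include $t$ with probability $e_t/2$, regardless of whether $t\in S$.

Given $Y$ and the pasts of both sets, the inclusion probability is always $e_t/2$. So $S'$ has the law required by the experiment.

We claim that

$$\mathbb I(Y;S'\mid U)+\mathbb E|S'\setminus S|\log2\le4\Lambda'\log(4m)+2.\tag{4}$$

Bound the information by the relative entropy from a reference kernel that includes rounds independently, with probability $1/2$ on $S$ and $1/m$ off $S$. Given $(Y,S)$, the actual inclusions are independent too, so we can add the contributions of the rounds. We use F2 and $\mathrm{kl}(v,1/m)\le v\log m+2/m$.

A round with $q_t\ge e_t/2$ contributes at most

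$$q_t\,\mathrm{kl}\Big(\frac{e_t}{2q_t},\frac12\Big)+\frac2m\le\frac{(q_t-e_t)^2}{q_t}+\frac2m\le4\,\mathrm{kl}(q_t,e_t)+\frac2m.$$

A round with $q_t<e_t/2$ has $\mathrm{kl}(q_t,e_t)\ge e_t/8$. It contributes at most

$$q_t\log2+\frac{e_t}2\log m+\frac2m+\frac{e_t}2\log2\le4\log(4m)\,\mathrm{kl}(q_t,e_t)+\frac2m.$$

Summing and applying (3) proves (4).

**The information.** Let $G$ consist of $U$, $S'$, $Y_{S\setminus S'}$ and the uniform indices $i_t$. It is independent of $\xi$. The stream is a function of $G$ and $b=(Y_t\xi_{i_t})_{t\in S'}$. Given $(G,\xi)$, the vector $b$ determines $Y$. Therefore

$$\mathbb I(\xi;x)\le\mathbb I(\xi;b\mid G)\le\mathbb E|S'|\log2-\mathbb H(Y\mid G).$$

Moreover,

$$\mathbb H(Y\mid G)\ge\mathbb H(Y\mid U)-\mathbb I(Y;S'\mid U)-\mathbb E|S\setminus S'|\log2.$$

Since $|S'|+|S\setminus S'|=2j+|S'\setminus S|$, (3) and (4) give $\mathbb I(\xi;x)\le\Lambda'+4\Lambda'\log(4m)+2\le6\Lambda'\log(4m)$. ∎

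*Proof of Theorem 2.* Take the pair attaining $\Lambda_A(j)$, the prior of Lemma 4, and $e_b=j/n_b$. Each point $(i,b)$ then has weight $j/(2mp)$ in $\operatorname{err}$. So error below $j/(8m)$ requires that, under some renaming, fewer than $p/4$ of the points $(i,+1)$ are misclassified.

For a classifier independent of $\xi$, this has probability at most $K^2e^{-p/8}$, by Hoeffding's inequality and a union bound over the names of the two classes. By F6, any learner succeeds with probability at most

$$\frac{6\big(\Lambda_A(j)+2\log(m+1)\big)\log(4m)+\log2}{p/8-2\log K}\le\frac12.$$

Some fixed pair $(y,\xi)$ is at least as hard as the average. ∎

## C Omitted Proofs for Section 3.2

*Proof of Proposition 1.* Work within one orbit. The shuffle matrix is positive semidefinite and fixes constants. Its Rayleigh quotient at the indicator of $A$ is therefore at least the density of $A$, which proves the upper bound.

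For the lower bound, let $\pi$ be the product measure on the orbit's positions, with marginals proportional to $(n_k,n_l)$. Let $\mathsf H$ mask the two classes independently at rates $j/n_k$ and $j/n_l$, and fill each mask with a fair coin. Equivalently, $\mathsf H$ resamples each coordinate from its marginal with probability $\varepsilon=j/(2n_k)+j/(2n_l)$.

Conditioning on $j$ masks per class and $j$ heads gives the shuffle. By F2, $\mathsf S_j^{kl}\le(m+1)^3\mathsf H$ entrywise. With $\alpha$ and $q$ as in F3, Hölder's inequality gives, in $L^2(\pi)$,

$$\|\mathbf 1_A\mathsf H\mathbf 1_A\|=\|\mathbf 1_A\mathsf H^{1/2}\|^2\le\pi(A)^{1-2/q}\le e^{-I\tanh(\alpha\varepsilon)}\le e^{-I\alpha\varepsilon/2}.$$

Since $\pi$ is constant on the orbit, the left side is the ordinary spectral norm. Substituting the lower bounds on $\alpha$ and $\varepsilon$ completes the proof. ∎

Corollary 1 is the case $u=0$ of the next lemma.

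**Lemma 5.** *Use the pool $\mathcal A_Q$, and let $I_Q(y)>0$. With probability at least $1-2\delta$, the following hold for all $h$ and all $u\ge0$.*

*(a) $\psi(h(x))\le e^D\psi(y)$.*

*(b) If $\psi(h(x))\ge e^{-u}\psi(y)$, then one renaming makes the empirical and true errors of $h$ on every class at most $CK(D+u)\log m/I_Q(y)$.*

*Proof.* If $I_Q(y)<1$, then (b) is trivial and (a) follows from Lemma 2. Otherwise apply Lemma 2 to the pattern $A\ni y$ with threshold $\lfloor I_Q(y)\rfloor$, which gives (a).

Under the hypothesis of (b), Lemmas 1 and 2 give $\Lambda_A^{kl}(o_{kl})\le4D+2u$ whenever $o_{kl}\ge1$. By Markov's inequality, $A$ has density at most $e^{-\lfloor I_Q(y)\rfloor}$ in each orbit. Proposition 1 then yields

$$o_{kl}\le C\min\{n_k,n_l\}(D+u)\log m/I_Q(y).$$

Unless the claimed bound is at least one, Lemma 3 applies and bounds the empirical errors. For the true errors, use F1 together with $I_Q(y)\le\log\binom{n_k+n_l}{n_k}\le n_k\log m$. ∎

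## D Omitted Proofs for Section 3.3

### D.1 Proof of Theorem 3(i)

Let $\varepsilon=\sqrt{j/m}$. We may assume $177\varepsilon\le1/2$ and $6(m+1)^3\delta<1$, since otherwise the statement is trivial. Put $r=\lceil10/\varepsilon\rceil\le m$.

**Claim.** *If $2\sigma\le|\rho_0|\le1/2$, there is a threshold $\theta$ such that*

$$\Pr\big(\psi(y^{(\rho_0)})<\theta\big)\le4r\delta,\qquad\Pr\big(\psi(y^{(\rho)})\ge\theta\big)<e^{-D}\ \text{ whenever }|\rho|\le(1-177\varepsilon)|\rho_0|.$$

**The score falls as noise is added.** Let $Z_0=y^{(\rho_0)}$. Obtain $Z_{i+1}$ by flipping each sign of $Z_i$ independently with probability $8\varepsilon^2$. Then $Z_i\sim y^{(\rho_i)}$ with $\rho_i=(1-16\varepsilon^2)^i\rho_0$. For $i\le r$, we have $|\rho_i|\ge(1-176\varepsilon)|\rho_0|\ge\sigma$.

Consider one step.

- By the cover property, $Z_i\in B$ except with probability $\delta$.
- The signs of $Z_i$ have total mean zero, so each sign occurs at least $m/4$ times, except with probability $2e^{-m/8}$.
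- In that case, the entries $N_{++}$ and $N_{-+}$ of the table of $(Z_i,Z_{i+1})$ are binomial with means at least $2j$. So the overlap is at least $j$, except with probability $2e^{-j/4}$.
- Given $Z_i\in B$ and such a table, (2) and Lemma 1 bound the mean of $\psi(Z_{i+1})$ by $e^{-2D}\psi(Z_i)$. So $\psi(Z_{i+1})\le e^{-D}\psi(Z_i)$, except with probability $e^{-D}$.

Since $j\ge4D$, these failures total at most $\delta+5e^{-D}\le2\delta$.

Choose $\theta$ with $\Pr(\psi(Z_0)<\theta)\le4r\delta\le\Pr(\psi(Z_0)\le\theta)$. The set $F=\{\psi\le\theta e^{-rD}\}$ then satisfies $\Pr(Z_r\in F)\ge2r\delta\ge e^{-D}$.

**The upper tail.** Take $\rho$ as in the claim, so that $|\rho/\rho_r|\le1-\varepsilon$. We obtain $Z'\sim y^{(\rho)}$ from $Z_r$ by independent flips with a probability in $[\varepsilon/2,1-\varepsilon/2]$. This kernel is a mixture of the kernels $\mathsf T_N$. With $E=\{\psi\ge\theta\}$, inequality (2) gives

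$$\Pr(Z_r\in F,\ Z'\in E)\le\kappa e^{-rD}\le e^{-(r-1)D}.$$

In each coordinate, the joint law of $(Z_r,Z')$ is at least $\varepsilon/2$ times the product of its marginals. If $\Pr(Z'\in E)\ge e^{-D}$, then F4 bounds the same probability from below by $e^{-8D/\varepsilon}$. This contradicts $r-1>8/\varepsilon$ and proves the claim.

**Comparing hypotheses.** Let $\hat J$ be the empirical advantage with respect to $y$. By F1, with probability $1-\delta$,

$$\sup_h|\hat J(h)-J(h)|\le\zeta:=C\sqrt{D/\min\{n_+,n_-\}}.$$

If $\zeta>J^*/5$, the theorem is trivial. Otherwise $\max_h|\hat J(h)|\ge4\sigma$.

Condition as in Lemma 2. Each labeling $z$ is uniform given its table, and the table fixes $\bar z$ and $\hat J(h)$. By F2, the law of $z$ is at most $(m+1)^2$ times that of independent signs with means $\bar z+\hat J(h)(y_t-\bar y)$. So the law of $\tilde z$ is at most $(m+1)^2$ times that of $y^{(\hat J(h)/2)}$.

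Apply the claim with $\rho_0=\hat J(h_0)/2$, where $h_0$ maximizes $|\hat J|$. The score of $h_0$ is at least $\theta$, except with probability $4r(m+1)^2\delta$. By a union bound, all labelings with $|\hat J|\le(1-177\varepsilon)|\hat J(h_0)|$ score below $\theta$, except with probability $\delta$. Therefore $|J(\hat h)|\ge(1-177\varepsilon)J^*-2\zeta$. ∎

### D.2 Proof of Theorem 3(ii)

For bounded $d$ the claim is trivial. Otherwise let $p=\lfloor d/2\rfloor-1$ and $\beta=\sqrt{2j/m}$, and use $2p+2$ shattered points as in Appendix B.2.

Given $z\in\{\pm1\}^m$, generate a stream as follows. With probability $1/2$, round $t$ shows the anchor $a_{z_t}$. Otherwise it shows $(i_t,z_t\xi_{i_t}\omega_t)$, where $i_t$ is uniform and $\omega_t$ is an independent sign of mean $\beta$.

When $z=y^{(\rho)}$, this is a valid instance with label sequence $y$. Writing $v_i=(h(i,+1)-h(i,-1))/2$, we have

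$$J(h)=\frac\rho2\Big(\frac{h(a_+)-h(a_-)}2+\frac\beta p\sum_i\xi_iv_i\Big),\qquad J^*=\frac{|\rho|(1+\beta)}2.$$

For $|\rho|\ge\sigma$, the learner's guarantee implies $|\sum_i\xi_iv_i|\ge p/2$ with probability $1-\delta$. Call this event *success*.

Let $B$ contain every $z$ that satisfies $m\bar z^2\le2\log(2/\delta)$ and leads to success with probability at least $1/2$ under a uniform secret. By Hoeffding's and Markov's inequalities, $B$ is a $(\sigma,3\delta)$-cover of $A$. Its members have $|\bar z|\le1/2$, so both counts are at least $j$.

Apply Lemma 4 to $B$ with $e_\pm=\beta^2$. By F2, $n_b\,\mathrm{kl}(j/n_b,\beta^2)\le4j\bar z^2\le2\log(2/\delta)$. Hence $\Lambda'\le\Lambda_B(j)+C\log(m/\delta)$.

Draw $z$ from the resulting prior. Condition on the anchor rounds, their labels and the indices $i_t$, all of which are independent of $\xi$. By F5, the information about $\xi$ does not decrease if each noisy sign is replaced by the noiseless sign with probability $\beta^2$, and erased otherwise. Revealing $z_t$ on the erased rounds cannot decrease it either. The result is the hard experiment with $e_\pm=\beta^2$, so $\mathbb I(\xi;x)\le6\Lambda'\log(4m)$.

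An output independent of $\xi$ succeeds with probability at most $2e^{-p/8}$. The learner succeeds with probability at least $1/2$, so F6 gives $\mathbb I(\xi;x)\ge p/16-\frac32\log2$. Combining the two bounds proves the theorem. ∎

## E Omitted Proofs for Section 3.4

### E.1 Proof of Theorem 4

**Stability of the score.** At most $(Km)^r$ sequences lie at Hamming distance $r$ from a given one. So (2), applied with $A=[K]^m$, shows that changing $r$ labels changes $\log\psi$ by at most $D+r\ell$.

**One window.** Fix $t$ and $m$, and let $x,y$ refer to this window. Couple each $x_s$ with $\tilde x_s\sim P_{t,y_s}$, independently over $s$, so that they differ with probability at most $\Delta_{t,m}$. By a Chernoff bound, there are at most $2m\Delta_{t,m}+D$ mismatches, except with probability $e^{-D}$. For every $h$, the log-scores on $x$ and $\tilde x$ then differ by at most $u_0=2\ell(D+m\Delta_{t,m})$.

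Apply Lemma 5 to $\tilde x$. The true classifier $h_t^*$ of round $t$ satisfies $h_t^*(\tilde x)=y$, which gives two facts.

- By (a), the log-score of $h_t^*$ on $x$ is within $D+2u_0$ of the maximum. So $h_t^*\in\mathcal C_m$ whenever $\Delta_{t,m}\le D/m$.
- By (b) with $u=9\ell D+2u_0$, every member of $\mathcal C_m$ has class-wise error at most $CK\ell^2\iota^{-1}(D/m+\Delta_{t,m})$ after renaming. The same bound holds for its fraction of errors on the observed window.

By a union bound, these facts hold for all windows with probability $1-\delta$. Lemma 6 then gives the claimed error bound, with a renaming that may depend on $t$.

**Consistent names.** The selected hypothesis lies in $\mathcal C_L$. For small $c$, some renaming therefore gives it class-wise errors below $1/2$ and at most $\iota L/(10\ell)$ mistakes on the last $L$ rounds. Only one renaming can make all class-wise errors less than $1/2$, so this renaming is also the one in the claimed bound.

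Let $n$ be the smallest class count in the last $L$ rounds. As in Lemma 5, $n\ge\iota L/\ell\ge10$. Suppose inductively that $f_{t-1}$ is correctly named. It then makes at most $n/10+1\le n/5$ mistakes on these rounds. The correct renaming of the new hypothesis disagrees with it at most $2n/5$ times. Any other renaming misnames at least two classes, and so disagrees with it at least $2n-2n/5$ times. Hence step 3 chooses correctly.

**Regret.** Take $m=\min\{t-1,m_0\}$ with $m_0\ge L$. The terms $D/m+\Delta_{t,m}$ sum to at most $DT/m_0+D(1+\log T)+m_0W_T$. Choose $m_0=\max\{L,\lceil\sqrt{DT/W_T}\rceil\}$, or $m_0=T$ if $W_T=0$. The first $L$ rounds cost at most $L$, and $D\le L$. ∎

*Verification of Remark 3.* The first claim adapts the classical construction of [9]. Use the hard experiment with $p=\lfloor d/2\rfloor-1$ and hard probability $\varepsilon=\sqrt{pW_T/(2T)}$ in both classes. Redraw the secret every $\lceil p/(2\varepsilon)\rceil\ge L$ rounds. The total drift is at most $W_T$, and $\Delta_{t,L}\le\varepsilon\le D/L$. Each index is unseen in the current epoch with probability at least $1/2$. The expected risk is therefore at least $\varepsilon\min_k\mu_t(k)/2$ in every round.

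For the second claim, take independent fair labels and $p=1$. Raise the hard probability gradually from $0$ to $1/2$ during the first half of the stream. The stream is independent of the secret. In each later round, the risks under the two secrets sum to at least $1/2$, whichever renamings are used. ∎

### E.2 Proof of Theorem 5

Write $W=W_{2m}$, $V=V_{2m}$ and $p_\phi=(\mathbb E_{P_{1,k}}\phi)_k$. Confusion matrices refer to round 1. Put $\mathbf\Sigma=\frac2m\sum_s\mu_{2s-1}\mu_{2s}^\top$.

The pairs of rounds are independent. By F1, uniformly over $h$ and over all $\phi$ of the form $1\{h'=c\}$ or $1\{h'\ne c\}$ with $h'\in\mathcal H$,

$$\|\mathbf m_h(\phi)-\mathbf C_h\mathbf\Sigma p_\phi\|_\infty\le\eta:=\widetilde O(\sqrt{d/m})+2W.$$

Let $\mathbf C=\mathbf C_g$ and $\mathbf B=\mathbf C\mathbf\Sigma$. Since $g$ is independent of the labeled sample, the entries of $\hat{\mathbf C}-\mathbf C$ have magnitude at most $\zeta=\widetilde O(N_0^{-1/2})$. We allow each of these two events failure probability $\delta/3$. If $K\eta>\hat\sigma/2$ the theorem is trivial, so assume otherwise.

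**Class-conditional risks.** We have $\|\mathbf M_g-\mathbf B\mathbf C^\top\|\le K\eta$, $\|\mathbf B\|\le1$ and $\|\mathbf C\|\le\sqrt K$. Hence $\sigma_{\min}(\mathbf B)\ge\hat\sigma/(2\sqrt K)$ and $\sigma_{\min}(\mathbf C)\ge\hat\sigma/2$.

The vector $v=\mathbf M_g^{-1}\mathbf m_g(\phi)$ has norm at most $1/\hat\sigma$, and $\hat\sigma\le1$. Therefore

$$\mathbf B(\mathbf C^\top v-p_\phi)=(\mathbf B\mathbf C^\top-\mathbf M_g)v+(\mathbf m_g(\phi)-\mathbf Bp_\phi)$$

has norm at most $2K\eta/\hat\sigma$. It follows that, for all $h$ and $k$,

$$|\hat R^k(h)-P_{1,k}(h\ne k)|\le4K^{3/2}\eta/\hat\sigma^2+\sqrt K\zeta/\hat\sigma.\tag{5}$$

**Priors.** Condition on $g$, and let $\theta_t$ be the law of $g(x_t)$. For $1\le r<t-m$, put $a_r=\sqrt{\log(6Km^2/\delta)/r}$. Let $\mathcal C_r$ be the sup-norm ball of radius $2a_r$ around the empirical law of $g$ on the last $r$ rounds. The learner takes $\hat\theta_t$ from the longest nonempty intersection $\mathcal C_1\cap\dots\cap\mathcal C_r$, and chooses it arbitrarily when $t=m+1$.

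Let $b_r=\sum_{s=t-r+1}^t\|\theta_s-\theta_{s-1}\|_\infty$. By Hoeffding's inequality, with probability $1-\delta/3$ every center lies within $a_r+b_r$ of its $\theta_t$. Lemma 6 gives $\|\hat\theta_t-\theta_t\|_\infty\le12\min_r(a_r+b_r)$. Choosing $r=\min\{t-m-1,\lceil(m/(V+W))^{2/3}\rceil\}$ yields

$$\sum_t\|\hat\theta_t-\theta_t\|_\infty=\widetilde O\big(\sqrt m+m^{2/3}(V+W)^{1/3}\big).$$

By the choice of $\hat\mu_t$, we have $\|\hat{\mathbf C}(\hat\mu_t-\mu_t)\|_2\le2\|\hat{\mathbf C}\mu_t-\hat\theta_t\|_2$. Together with $\|\theta_t-\mathbf C\mu_t\|_\infty\le W$, this gives

$$\|\hat\mu_t-\mu_t\|_1\le\frac{8K}{\hat\sigma}\big(\zeta+W+\|\hat\theta_t-\theta_t\|_\infty\big).\tag{6}$$

The regret in round $t$ is at most twice the sum of (5), (6) and $W$. Sum over $t$ and use $m^{2/3}W^{1/3}\le\sqrt m+mW$. ∎

## F Technical Lemmas

We use the following standard facts.

**F1 (Uniform convergence [25, 26]).** The class $\mathcal H$ induces at most $(K^2m)^d$ labelings of $m$ points. Suppose a family of sets induces at most $G$ subsets of any $2n$ points. For $n$ independent observations with average law $P$ and empirical law $\hat P$, with probability $1-\delta$ every set in the family satisfies $|\hat P-P|\le C\sqrt{\log(2G/\delta)/n}$. For identically distributed observations, also $P\le2\hat P+C\log(2G/\delta)/n$.

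**F2 (Binomial estimates).** We have $\Pr(\mathrm{Bin}(n,e)=j)\ge\exp(-n\,\mathrm{kl}(j/n,e))/(n+1)$, and

$$\frac{(q-e)^2}{2\max\{q,e\}}\le\mathrm{kl}(q,e)\le\frac{(q-e)^2}{e(1-e)}.$$

**F3 (Hypercontractivity [18]).** Consider a product of copies of a two-point distribution whose masses have ratio $e^v\in[1,m]$. Its log-Sobolev constant is $\alpha=\tanh(v/2)/v\in[1/(2+\log m),1/2]$. If $\mathsf H$ resamples each coordinate with probability $\varepsilon$, then $\|\mathsf H^{1/2}\|_{2\to q}\le1$ for $q=1+e^{2\alpha\varepsilon}$.

**F4 (Reverse hypercontractivity [19]).** Let $\omega$ have a product law on a finite space, and obtain $\omega'$ by resampling each coordinate with probability $\gamma$. If two sets $F,E$ have measure at least $a$, then

$$\Pr(\omega\in F,\ \omega'\in E)\ge a^{2/(1-\sqrt{1-\gamma})}\ge a^{4/\gamma}.$$

The same bound holds for independent pairs $(Z_t,Z_t')$ whose joint laws are at least $\gamma$ times the products of their marginals. To see this, write each joint law as $\gamma(\text{product})+(1-\gamma)\nu_t$, and let $\omega_t\sim\nu_t$. Read $Z_t$ from the first component of $\omega_t$, and $Z_t'$ from the second component of $\omega_t'$.

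**F5 (Noise versus erasure [20]).** Let $(\xi,b)$ be jointly distributed with $b\in\{\pm1\}^n$. Obtain $b'$ by multiplying the coordinates of $b$ by independent signs of mean $\beta$. Then $\mathbb I(\xi;b')\le\mathbb I(\xi;b_S\mid S)$, where $S$ includes each coordinate independently with probability $\beta^2$.

**F6 (Fano's inequality).** Suppose an event about $(\xi,\hat h)$ has probability at most $a$ whenever the two are independent. Then its actual probability is at most $(\mathbb I(\xi;\hat h)+\log2)/\log(1/a)$.

**Lemma 6 (Window selection).** *Let $\mathcal C_m$, for $L\le m\le M$, be nonempty sets. Let $a_m>0$ be nonincreasing with $a_m\le2a_{m+1}$, and let $b_m\ge0$ be nondecreasing. Suppose one element lies in every $\mathcal C_m$ with $b_m\le a_m$, and every member of $\mathcal C_m$ has error at most $\lambda(a_m+b_m)$. Then every member of the longest nonempty intersection $\mathcal C_L\cap\dots\cap\mathcal C_m$ has error at most $4\lambda\min_m(a_m+b_m)$.*

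*Proof.* If $b_L>a_L$, the error is at most $2\lambda b_L\le2\lambda\min_m(a_m+b_m)$. Otherwise let $m^*$ be the largest index with $b_m\le a_m$. The intersection extends at least to $m^*$, so the error is at most $2\lambda a_{m^*}$. For $m\le m^*$, we have $a_m\ge a_{m^*}$. For $m>m^*$, we have $b_m>a_{m^*+1}\ge a_{m^*}/2$. ∎
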